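# Coded Relaying in Linear $k$-out-of-$n$ Gossip: Optimal Age at Every Node up to a Tight Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source encodes each update into $n$ keys, one per node, by a linear threshold code over a field of size at least $8K^2$. Any $K+1$ keys determine the update, and precision $k\le K$ requires $k+1$ symbols of information about one version. Nodes relay messages over an arbitrary directed graph with arbitrary Poisson rates and message sizes. Data-independent headers are not charged. We determine, within a factor of 6, the smallest version age that any protocol can give a prescribed node at a prescribed precision. Our main result is a single protocol that comes within a factor $O(\log 2K)$ of all these optima simultaneously. It uses a local exchange of coding coefficients and knows nothing about the graph or the rates. The factor does not depend on $n$. With one symbol per message, there is a path on which every protocol loses $\Omega(\log K)$ at some node, and a network on which every protocol that forwards unmodified keys loses $\Omega(K)$.

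## I. Introduction

In ordinary gossip, a node should always pass on the newest version it has, and this choice is best for all receivers at once [3]. In a $k$-out-of-$n$ system, such as one based on threshold secret sharing or erasure coding, a receiver needs many pieces of the *same* version. A well-connected receiver wants its neighbors to change versions often. A poorly connected receiver wants them to stay with one version until it has enough pieces. When the two depend on the same edges, they compete.

Bayram, Bastopcu, Belabbas and Başar introduced the version age of such systems [1], [2]. Their nodes send only the keys received from the source. They analyze a memory scheme, whose messages have unbounded size, and a memoryless scheme, whose messages contain one key. The conclusion of [1] proposes letting nodes pass on what they have received from other nodes. This raises two questions. How fresh can a node be when relaying is allowed? Can all nodes be that fresh together?

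For a single version, random linear network coding is well understood [6], [7]. Haeupler, Kim and Médard [8] showed that it attains the time-expanded min-cut for every receiver. Kaswan and Ulukus [5] obtained age bounds on complete graphs by running dissemination protocols in fixed cycles, and Maranzatto and Michelen [4] expressed the age of ordinary gossip as a backward passage time. These ideas lead to our answer to the first question.

They do not settle the second. The best cycle length depends on the receiver and can range over arbitrarily many orders of magnitude. Dividing bandwidth among all cycle lengths therefore costs an unbounded factor. Our contributions are as follows.

- For every network, we determine the optimal age of each node within a factor of 6 (Theorem 1). The converse allows nonlinear coding, coding across versions, unlimited memory and knowledge of future activations.
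- We give one protocol that is within $O(\log 2K)$ of this optimum for **every node and every precision simultaneously** (Theorem 2). Its only parameter is $K$. Without the exchange of coefficients, the factor is $O(\log(2Kd_{\max}))$, given a bound $d_{\max}$ on the in-degrees.
- For one-symbol messages, we show that the factor $\log K$ is unavoidable in the worst case, and that it becomes $\Omega(K)$ without coding at the relays (Theorem 3). We also bound the optimal age by explicit cut expressions (Theorem 4).

The main step is Lemma 2. It shows that at most $k^2+1$ nodes matter to a receiver during a given interval, and that they can be selected online in reversed time. The selection is thus independent of the congestion that precedes it, which is what removes the dependence on $n$.

## II. System Model and Metric

The source produces version $\ell\ge1$ at the $\ell$th arrival time $\tau_\ell$ of a Poisson process $N_0$ of rate $\lambda_s$. Version 0 is known to everyone. The contents $W^\ell$ are independent and uniform on $\mathbb F_q^{K+1}$, where $1\le K<n$ and $q\ge 8K^2$. At time $\tau_\ell$, node $i$ receives the stamp $\ell$ and the key $\langle g_i,W^\ell\rangle$. Any $K+1$ of the vectors $g_1,\dots,g_n$ are linearly independent, as in Reed–Solomon codes and Shamir's scheme.

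Each directed edge $e_{ij}$ is activated by a Poisson process of rate $\lambda_{ij}$. All these processes are mutually independent and independent of the source. One activation carries $b_{ij}\in\{1,2,\dots,\infty\}$ symbols of $\mathbb F_q$.

Let $\omega$ comprise all update times, activation times and random choices. It is independent of the contents. The *view* of a node consists of the keys and messages it has received so far. A *protocol* $\pi$ specifies each message as an arbitrary function of $\omega$ and the sender's view. Headers that depend only on $\omega$, such as stamps and coding coefficients, are therefore free. Our lower bounds hold for this whole class. The protocols we construct are causal.

Node $j$ *holds version $\ell$ at precision $k$*, where $1\le k\le K$, if for the realized $\omega$ its view has at least $(k+1)\log q$ mutual information with $W^\ell$. When keys are forwarded unmodified, this means having $k+1$ distinct keys, as in [1]. Under linear coding, $k+1$ independent linear forms of $W^\ell$ suffice. Precision $K$ is full decoding.

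Let $N_j^k(t)$ be the latest version held at precision $k$ at time $t$. Define

$$
A_j^k(t)=N_0(t)-N_j^k(t),\qquad
\Delta_j^k(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tA_j^k(u)\,du,\qquad
\Delta_j^{k,*}=\inf_\pi\Delta_j^k(\pi).
$$

The benchmark $\Delta_j^{k,*}$ lets the entire network work for the single pair $(j,k)$.

**Serving a version.** In our protocols, node $i$ maintains the space $\mathcal U_i^\ell$ spanned by $g_i$ and the coefficient vectors it has received for version $\ell$. At an activation of $e_{iv}$, it uses a subspace $\mathcal P\subseteq\mathcal U_v^\ell$ that it knows $v$ to have. There are two variants.

- *With a handshake*, $v$ reports its coefficient space and $\mathcal P=\mathcal U_v^\ell$.
- *Without a handshake*, $\mathcal P$ is the span of the vectors of version $\ell$ already sent on $e_{iv}$.

Version $\ell\ge1$ is *eligible* if $\mathcal U_i^\ell\not\subseteq\mathcal P$. Version 0 is never eligible. To *serve* version $\ell$, node $i$ draws $g$ uniformly from $\mathcal U_i^\ell\setminus\mathcal P$, sends $\langle g,W^\ell\rangle$, and updates $\mathcal P$. It repeats this until the message is full or $\ell$ is no longer eligible.

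In total, a node receives at most $m$ symbols of any one version, where

$$
m=K\ \text{ with a handshake},\qquad m=d_{\max}(K+1)\ \text{ without one}. \tag{1}
$$

**Dyadic gossip.** Put

$$
L=\lceil 2\log_2(mK^2)\rceil+5,\qquad \ell_s(t)=2^s\lfloor N_0(t)/2^s\rfloor\quad(s=0,1,2,\dots).
$$

> At each activation, the sender draws a label $c$ uniformly from $\{0,\dots,L-1\}$. Among the versions $\ell_s(t)$ with $s\equiv c\pmod L$, it serves the **oldest** eligible one, if there is one.

Every node knows $N_0(t)$ from its latest stamp. For relaying, it stores only the versions $\ell_s(t)$, of which at most $\log_2(1+N_0(t))$ are nonzero.

## III. Age Analysis

Fix a node $j$ and a precision $k$. The activation times split a time interval into gaps. The *time-expanded graph* of the interval has one vertex, called a *point*, for each node and each gap. A storage arc of infinite capacity joins each point to the next point of the same node. An activation $a$ of $e_{iv}$ gives an arc of capacity $b_{iv}$ from $a^-$, the point of $i$ just before $a$, to $a^+$, the point of $v$ just after $a$. The sink is the last point of $j$. Let $Y_0$ be the set of first points of all nodes.

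For a set $\mathcal A$ of activations and a family $Y$ of points, let $\rho_{\mathcal A}(Y)$ be the maximum flow to the sink using storage arcs and the arcs of $\mathcal A$, when each member of $Y$ supplies at most one unit. Repeated points count as different members. We use the classical fact that $\rho_{\mathcal A}$ is a matroid rank function, that of a gammoid [10].

Call $\mathcal A$ *sufficient* if $\rho_{\mathcal A}(Y_0)\ge k+1$. Call an interval sufficient if the set of all its activations is. Extend the edge processes to negative times and set

$$
T_j^k=\inf\{d>0:\ [-d,0]\text{ is sufficient}\}.
$$

We assume that at least $k$ other nodes have a directed path to $j$, so that $\mathbb E[T_j^k]<\infty$. Otherwise every protocol has infinite age.

By the max-flow min-cut theorem, $\rho_{\mathcal A}(Y_0)$ is the minimum of

$$
|S_0|+\text{total capacity of the arcs of }\mathcal A\text{ entering }\mathcal S. \tag{2}
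$$

Here $\mathcal S$ ranges over the sets of points that contain the sink and are entered by no storage arc, and $S_0$ is the set of nodes whose first point lies in $\mathcal S$. Every node with a point in $\mathcal S$ belongs to $S_0$. In particular, $j\in S_0$.

### A. A Single Receiver

**Theorem 1.** *For every network, node $j$ and precision $k\le K$,*

$$
\lambda_s\mathbb E[T_j^k]\le\Delta_j^{k,*}\le6\lambda_s\mathbb E[T_j^k].
$$

The upper bound uses the following version of the basis-maintenance argument of Jaggi et al. [9].

**Lemma 1.** *Consider an interval starting no earlier than $\tau_\ell$, and a sufficient set $\mathcal A$ of its activations determined by the activation times and labels. There is an event, called a coding error and determined by the end of the interval, whose probability is at most $1/8$ given the earlier history and all times and labels. Outside this event, either $\dim\mathcal U_j^\ell\ge k+1$ at the end of the interval, or version $\ell$ was eligible but not served at some activation in $\mathcal A$.*

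**Proof.** Choose an integral flow of $k+1$ paths from distinct nodes that uses as few activation arcs as possible, counted with multiplicity. No path returns to a node it has left, and no path visits a node other than the $k+1$ starting nodes. In either case storage arcs would give a shortcut. Thus $j$ is a starting node, its path uses no activation, and each other path uses at most $k$. There are at most $k^2$ uses in all.

Let the path starting at $i$ carry $g_i$. We process the uses in time order, one at a time, keeping the carried vectors independent and each in the space of its current node. Suppose a path moves from $i$ to $v$, and let $H$ be the span of the other $k$ vectors.

If $\mathcal U_v^\ell\not\subseteq H$, give the path a vector in $\mathcal U_v^\ell\setminus H$. Otherwise $\mathcal P\subseteq H$ and $\mathcal U_i^\ell\not\subseteq H$, so $\ell$ is eligible. If it is not served, stop. If it is served, reveal the next vector sent. There is room for this vector because at most $b_{iv}$ paths use the activation. It lies in $H$ with probability

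$$
\frac{|\mathcal U_i^\ell\cap H|-|\mathcal U_i^\ell\cap\mathcal P|}{|\mathcal U_i^\ell|-|\mathcal U_i^\ell\cap\mathcal P|}\le\frac1q.
$$

In that case declare a coding error. Otherwise the path carries the new vector. The total error probability is at most $k^2/q\le1/8$. $\blacksquare$

**Proof of Theorem 1.** Suppose $[\tau_\ell,t]$ is not sufficient, and take a cut (2) of value at most $k$. Fix $\omega$ and the contents of all other versions. By induction over time, the view at each point of $\mathcal S$ is a function of the version-$\ell$ keys of $S_0$ and the messages entering $\mathcal S$. These are at most $k$ symbols. Since the versions are independent,

$$
I(W^\ell;\text{view of }j)\le I(W^\ell;\text{view of }j\mid\text{other versions})\le k\log q.
$$

So $j$ holds no such version at time $t$. The source is independent of the edges, which gives $\mathbb E A_j^k(t)\ge\lambda_s\mathbb E\min(T_j^k,t)$. This proves the lower bound.

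For the upper bound we use cycles, as in [5], of length $P=2\mathbb E[T_j^k]$. During a cycle, serve only the version that was current at its start. By Markov's inequality and Lemma 1, each cycle succeeds with probability at least $7/16$, given the source process and the earlier cycles. The age is at most the number of updates since the start of the last successful completed cycle, or since time 0 if there is none. Therefore

$$
\Delta_j^k\le\lambda_sP\Big(\frac12+\sum_{r\ge0}(9/16)^r\Big)<6\lambda_s\mathbb E[T_j^k].\qquad\blacksquare
$$

### B. All Receivers at Once

**Theorem 2.** *There is an absolute constant $C$ such that, for every network, all rates and all message sizes, dyadic gossip satisfies*

$$
\Delta_j^k\le CL\,\lambda_s\mathbb E[T_j^k]\le CL\,\Delta_j^{k,*}\qquad\text{for all }j\text{ and all }1\le k\le K.
$$

*Here $L=O(\log 2K)$ with a handshake and $L=O(\log(2Kd_{\max}))$ without one.*

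By (1), old versions seldom interrupt traffic into any fixed node. However, the relays that $j$ needs are random, and an interruption occurs at an activation that $j$ might have used. The following procedure lets us control this dependence. Its greedy bins resemble the sparse certificates of [11], and gammoids are used for offline graph reduction in [12].

**The backward scan.** Given an interval, start with $R=\{j\}$ and $k$ empty bins $Q_1,\dots,Q_k$. Examine the activations from latest to earliest. Let $\rho$ denote rank with respect to the activations kept so far. For an activation $a$ of $e_{iv}$:

1. If $v\notin R$, discard $a$.
2. If $i,v\in R$, keep $a$.
3. If $v\in R$ and $i\notin R$, look for the first bin with $\rho(Q_r+a^+)=|Q_r|+1$. If there is one, keep $a$, add $i$ to $R$, and add $a^-$ to $Q_r$. Otherwise discard $a$.

Once a bin has $k$ points, discard all remaining activations.

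Let $\sigma_v$ be the time of the activation that added $v$ to $R$. Let $\sigma_j$ be the end of the interval, and put $\sigma_v=-\infty$ if $v$ is never added.

**Lemma 2.** *The scan has the following properties.*

*(a) $|R|\le k^2+1$.*

*(b) Every kept activation into $v$ occurs before $\sigma_v$. For $u$ in the interval, the event $\{\sigma_v>u\}$ depends only on the activations after $u$.*

*(c) If the interval is sufficient, then so is the set of kept activations.*

**Proof.** Each node of $R\setminus\{j\}$ contributes exactly one point to the bins, which gives (a). Part (b) follows from the order of the scan.

For (c), flows move forward in time, so no rank tested in step 3 is changed by subsequent decisions. We may therefore compute all ranks with the final kept set. Each bin is independent, because a new point $a^-$ can send its unit through $a$ to $a^+$. If some bin has $k$ points, then its $k$ nodes together with $j$ give $\rho(Y_0)\ge k+1$.

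Suppose instead that no bin fills and that $\rho(Y_0)\le k$. Let

$$
\mathcal S=\{p:\rho(Y_0+p)>\rho(Y_0)\},
$$

the complement of the matroid closure $\operatorname{cl}(Y_0)$. By the augmenting-path criterion, $\mathcal S$ is the set of points that can reach the sink in the residual graph of a maximum flow from $Y_0$. Hence it attains the minimum in (2), and $|S_0|\le k$.

Since the full interval is sufficient, some discarded activation $a$, say of $e_{iv}$, enters $\mathcal S$. As $a^+\in\mathcal S$, submodularity gives $\rho(\{a^+\})=1$. Thus $v$ is either $j$ or the sender of a later kept activation. So $v$ was in $R$ when $a$ was examined, and $a$ was rejected by every bin in step 3. It follows that $a^+\in\operatorname{cl}(Q_r)$ for all $r$.

At most $k-1$ bins contain a point of a node in $S_0\setminus\{j\}$, and no bin contains a point of $j$. Some bin $Q_r$ is therefore disjoint from $\mathcal S$. For this bin, $a^+\in\operatorname{cl}(Q_r)\subseteq\operatorname{cl}(Y_0)$, a contradiction. $\blacksquare$

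Now put $w=4L\,\mathbb E[T_j^k]$ and let $M$ be a power of two. Let $\Lambda_s$ be the set of positive multiples of $2^s$ that are smaller than $M$. For $\ell\in\Lambda_s$, the *epoch* $(s,\ell)$ is the interval $[\tau_\ell,\tau_{\ell+2^s})$, on which $\ell_s(t)=\ell$. Let $X_{s,\ell}$ be the amount of time in this epoch during which $\dim\mathcal U_j^\ell\le k$.

**Lemma 3.** *Under dyadic gossip, for every $s\ge0$,*

$$
\sum_{\ell\in\Lambda_s}\mathbb E[X_{s,\ell}^2]\le36\,w^2M2^{-s}.
$$

**Proof.** Condition throughout on the update times. Fix $s$ and let $c=s\bmod L$. Divide each epoch $(s,\ell)$ into consecutive *windows* of length $w$, ignoring the remainder at its end. In each window, run the scan on the activations labeled $c$.

*Step 1: two causes of failure.* The activations labeled $c$ form the original network slowed by a factor $L$. By Markov's inequality, those in a window are sufficient with probability at least $3/4$. Call the window *unlucky* if they are not sufficient, or if the kept set suffers a coding error for version $\ell$. By Lemmas 1 and 2(c), this has probability at most $3/8$ given the past.

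For $r\ge1$, call the window *$r$-blocked* if some node $v$ receives a symbol of the current version $\ell_{s+rL}$ inside the window and before $\sigma_v$. Call it *blocked* if it is $r$-blocked for some $r$.

If $\ell$ is eligible but not served at a kept activation, then an older version $\ell_{s+rL}$ is served instead. By Lemma 2(b), the window is blocked. Hence every window that ends with $\dim\mathcal U_j^\ell\le k$ is unlucky or blocked.

*Step 2: one version blocks few windows.* Let $p_v=\Pr(v\in R)$, which is the same for all windows. Lemma 2(a) gives $\sum_vp_v\le2K^2$.

Fix $r\ge1$ and $\ell'\in\Lambda_{s+rL}$. Let $I_1,I_2,\dots$ be the windows that lie in the epoch $(s+rL,\ell')$, in time order, and let $Z_h$ indicate that $I_h$ is $r$-blocked. Let $\zeta$ be the first time in $I_h$ at which $v$ receives a symbol of $\ell'$, with $\zeta=\infty$ if there is none. This is a stopping time.

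For each $u\in I_h$, the event $\{\sigma_v>u\}$ depends only on the activations and labels after $u$, and has probability at most $p_v$. The strong Markov property at $\zeta$ therefore gives

$$
\Pr(\zeta<\sigma_v\mid\mathcal F)\le p_v\Pr(\zeta<\infty\mid\mathcal F), \tag{3}
$$

where $\mathcal F$ is the history at the start of $I_h$.

By (1), node $v$ receives symbols of $\ell'$ in at most $m$ windows. Summing (3) over nodes and windows yields

$$
\mathbb E\Big[\sum_{h'\ge h}Z_{h'}\ \Big|\ \mathcal F\Big]\le\beta:=2mK^2.
$$

Each $Z_h$ is determined by the end of $I_h$. Expanding the square and applying this bound twice gives

$$
\mathbb E\Big[\Big(\sum_hZ_h\Big)^2\Big]\le\beta+2\beta^2\le3\beta^2. \tag{4}
$$

*Step 3: all older versions together.* For a family of random variables $(F_\ell)_{\ell\in\Lambda_s}$, write $\|F\|^2=2^sM^{-1}\sum_\ell\mathbb E[F_\ell^2]$. Let $B_\ell^{(r)}$ and $B_\ell$ count the $r$-blocked and the blocked windows of the epoch $(s,\ell)$.

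The version $\ell_{s+rL}$ is constant on each such epoch. It is either 0, which blocks nothing, or one of the at most $M2^{-s-rL}$ members of $\Lambda_{s+rL}$. Grouping the epochs by this version and using (4), we obtain $\|B^{(r)}\|^2\le3\beta^22^{-rL}$. By the triangle inequality and the choice of $L$,

$$
\|B\|\le\frac{\sqrt3\,\beta}{2^{L/2}-1}\le1.
$$

*Step 4: the waiting time.* In the epoch $(s,\ell)$, let $U_h$ count the unlucky windows among the first $h$, and put $J_\ell=\max_{h\ge0}(U_h-h/2)$. Since $\frac38\cdot\frac53+\frac58\cdot\frac35=1$, the process $(5/3)^{2U_h-h}$ is a supermartingale. The maximal inequality gives $\Pr(J_\ell\ge y)\le(3/5)^{2y}\le e^{-y}$, so $\|J\|\le\sqrt2$.

Let $G_\ell$ count the windows that end with $\dim\mathcal U_j^\ell\le k$. These are the first $G_\ell$ windows of the epoch, so Step 1 gives $G_\ell\le B_\ell+J_\ell+G_\ell/2$. Consequently

$$
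X_{s,\ell}\le(G_\ell+1)w\le(2B_\ell+2J_\ell+1)w,
$$

and $\|X_{s,\cdot}\|\le(3+2\sqrt2)w<6w$. $\blacksquare$

**Proof of Theorem 2.** Write $A=A_j^k$ and $x=\lambda_sw$. Pointwise,

$$
A\le8\cdot\mathbf 1\{A\ge1\}+\sum_{s\ge2}2^{s+1}\mathbf 1\{A\ge2^{s+1}\}. \tag{5}
$$

For the first term, Lemma 3 with $s=0$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\int_0^{\tau_M}\mathbf 1\{A\ge1\}\,dt\le\sum_{\ell\in\Lambda_0}\mathbb E X_{0,\ell}\le6wM. \tag{6}
$$

Let $s\ge2$. Say that the epoch $(s,\ell)$ *fails* if it ends with $\dim\mathcal U_j^\ell\le k$. In that case $X_{s,\ell}$ equals the epoch's length $D$, which is a sum of $2^s$ independent exponentials of rate $\lambda_s$. For $0<y\le1$ and $d=y2^s/(e\lambda_s)$,

$$
\Pr(D<d)\le\frac{(\lambda_sd)^{2^s}}{(2^s)!}\le y^{2^s}\le y^4.
$$

A failed epoch has $D<d$ or $X_{s,\ell}\ge d$. By Lemma 3, the expected number of failed epochs at level $s$ is at most

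$$
M2^{-s}\big(y^4+36e^2(x2^{-s})^2y^{-2}\big).
$$

Take $y=(x2^{-s})^{1/3}$ when $x\le2^s$, and use the trivial bound otherwise. The expected number is then at most $268\,M2^{-s}\min\{1,(x2^{-s})^{4/3}\}$.

Before $\tau_M$, the event $A\ge2^{s+1}$ can occur only in a level-$s$ epoch that immediately follows a failed one. The length of that next epoch is independent of the failure and has mean $2^s/\lambda_s$. Thus

$$
\mathbb E\int_0^{\tau_M}\mathbf 1\{A\ge2^{s+1}\}\,dt\le\frac{268M}{\lambda_s}\min\{1,(x2^{-s})^{4/3}\}. \tag{7}
$$

Summing the geometric series on either side of $2^s=x$ gives $\sum_s2^{s+1}\min\{1,(x2^{-s})^{4/3}\}\le14x$ for every $x>0$. Hence (5)–(7) imply

$$
\mathbb E\int_0^{\tau_M}A\,dt\le3800\,wM.
$$

For large $t$, choose a power of two $M\in[2\lambda_st,4\lambda_st)$. Then

$$
\frac1t\,\mathbb E\int_0^tA\,du\le15200\,\lambda_sw+\mathbb E\big[N_0(t)\mathbf 1\{N_0(t)\ge M\}\big].
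$$

The last term tends to zero by the Poisson tail bound. Substituting $w=4L\,\mathbb E[T_j^k]$ proves the first inequality, and Theorem 1 gives the second. The protocol depends on neither $j$ nor $k$. $\blacksquare$

### C. Limits of Simultaneous Freshness

Let $\kappa(\pi)=\max_j\Delta_j^K(\pi)/\Delta_j^{K,*}$, where the maximum is over nodes with a finite optimum. Call $\pi$ a *forwarding protocol* if every transmitted symbol is an unmodified key, selected as a function of $\omega$.

**Theorem 3.** *Let $\lambda_s=1$ and let every message be one symbol.*

*(a) There is a directed path with $2K$ nodes on which every protocol has $\kappa\ge(\ln K)/768$.*

*(b) For $K\ge3$, there is a network with $2K-2$ nodes on which every forwarding protocol has $\kappa\ge(K-2)/1152$.*

The harmonic sum behind (a) is familiar from periodic broadcasting [13]. The successive decoding in (a) and the side-information pattern in (b) come from index coding [14]. We first convert an age bound into a decoding rate.

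**Lemma 4.** *Let $\lambda_s=1$, and let $F_j(t)$ count the versions $\ell\ge1$ that $j$ can decode at time $t$. If $\Delta_j^K(\pi)\le\delta$ with $\delta\ge1$, then $\liminf_{t}\mathbb EF_j(t)/t\ge1/(64\delta)$.*

**Proof.** Divide $[0,t]$ into blocks of length $d=32\delta$. By Chebyshev's inequality, the first half of a block contains at least $d/4$ updates with probability at least $3/4$. If $j$ decodes no version generated in such a block by time $t$, its age is at least $d/4$ throughout the second half. Therefore

$$
\mathbb E\int_0^tA_j^K\,du\ge\frac{d^2}{8}\Big(\frac34\lfloor t/d\rfloor-\mathbb EF_j(t)\Big).
$$

Divide by $t$ and let $t\to\infty$. $\blacksquare$

**Proof of Theorem 3.** (a) Take the path $u_K\to\dots\to u_1\to v_1\to\dots\to v_K$. The edge $u_1\to v_1$ has rate 1, and every other edge has rate $2K^2$. Routing $K$ keys to $v_r$ one after another takes $K+1-r$ slow hops and at most $2K^2$ fast hops. By Theorem 1,

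$$
\Delta_{v_r}^{K,*}\le6(K+2-r)\le12(K+1-r).
$$

Fix $\omega$ and $t$, and let $Z$ be the string of symbols sent on the slow edge. The view of $v_r$ is a function of $Z$ and the keys of $v_1,\dots,v_r$. For $1\le\ell\le N_0(t)$, let $r(\ell)$ be the least $r$ such that $v_r$ can decode $\ell$, or $K+1$ if there is none. Let $\Gamma$ list, for each $\ell$, its keys at $v_1,\dots,v_{r(\ell)}$, or all of $W^\ell$ when $r(\ell)=K+1$. Thus $\Gamma$ has $\sum_\ell r(\ell)$ symbols.

The pair $(Z,\Gamma)$ determines every $W^\ell$. Indeed, suppose that the versions with $r(\ell)<r$ have been recovered. Each key of $v_1,\dots,v_r$ then follows either from a recovered version or from $\Gamma$. This gives the view of $v_r$, and hence the versions with $r(\ell)=r$. Counting symbols,

$$
|Z|\ge\sum_\ell\big(K+1-r(\ell)\big)\ge\sum_{r=1}^KF_{v_r}(t).
$$

Since $\mathbb E|Z|=t$, Lemma 4 yields

$$
1\ge\sum_{r=1}^K\frac1{768\,\kappa\,(K+1-r)}\ge\frac{\ln K}{768\,\kappa}.
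$$

(b) Take nodes $h$, $h'$ and $x_p,y_p$ for $1\le p\le K-2$. The edge $h\to h'$ has rate 1. The edges $x_p\to h$, $h'\to y_p$ and $x_{p'}\to y_p$ for $p'\ne p$ have rate $2K^2$.

Exactly $K$ other nodes can reach $y_p$. Only the keys of $x_p$ and $h$ must cross the slow edge to reach it. So $\mathbb E[T_{y_p}^K]\le3$ and $\Delta_{y_p}^{K,*}\le18$.

Under forwarding, $y_p$ decodes a version only if the key of $x_p$ for that version has crossed the slow edge. Hence $\sum_p\mathbb EF_{y_p}(t)\le t$. Lemma 4 gives $1\ge(K-2)/(64\cdot18\,\kappa)$. $\blacksquare$

### D. Explicit Cut Bounds

For a set $S$ of nodes, let $\lambda(S)=\sum_{i\notin S,\,v\in S}\lambda_{iv}$. Define

$$
\gamma_j^k=\min_{S\ni j,\ |S|\le k}\lambda(S),\qquad
\Phi_j^k=\max_{S\ni j,\ |S|\le k}\frac{k+1-|S|}{\lambda(S)}.
$$

**Theorem 4.** *If every message is one symbol, then*

$$
\Phi_j^k\le\mathbb E[T_j^k]\le\min\Big\{\frac{3k}{\gamma_j^k},\ (6+4\ln k)\,\Phi_j^k\Big\}.
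$$

The bound $3k/\gamma_j^k$ is a local counterpart of Haeupler's min-cut bound for all-to-all gossip [7].

**Proof.** We drop the indices $j,k$. A sufficient interval contains at least $k+1-|S|$ activations entering $S$, which gives the lower bound.

For each word $\xi\in\{\text{add},\text{skip}\}^{k-1}$, explore backward from time 0, starting with $S=\{j\}$. At each activation entering $S$, add its sender to $S$ or skip it, as the next letter prescribes. Let $T_\xi$ be the backward time of the $k$th such activation.

We claim that $T\le\max_\xi T_\xi$. Suppose $[-d,0]$ has a cut (2) of value at most $k$, and add a sender exactly when $a^-\in\mathcal S$. The current points of $S$ then always lie in $\mathcal S$. There are at most $|S_0|-1$ additions, and each skipped activation enters $\mathcal S$. So at most $k-1$ steps occur in the interval, and some word has $T_\xi\ge d$.

Given the exploration so far, each waiting time is exponential with rate $\lambda(S)\ge\gamma$. Thus $\mathbb Ee^{\gamma T/2}\le2^{k-1}2^k$, and Jensen's inequality gives $\mathbb ET\le3k/\gamma$.

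For the other bound, consider a word with $r-1$ skips, where $1\le r\le k$. There are at most $k^{r-1}$ such words. Its sets have sizes $1,\dots,k+1-r$. It therefore has one wait of rate at least $h/\Phi$ for each $h=r,\dots,k$, and $r-1$ further waits of rate at least $r/\Phi$. Using $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$,

$$
\mathbb Ee^{rT_\xi/(2\Phi)}\le2^{r-1}\prod_{h=r}^k\Big(1-\frac r{2h}\Big)^{-1}\le2^{r-1}(ek)^r.
$$

Put $z=2ek^2e^{-d/(2\Phi)}$. A union bound gives $\Pr(T>d)\le\frac12\sum_{r\ge1}z^r\le z$ whenever $z\le1/2$. Integrating over $d$,

$$
\mathbb ET\le2\Phi\ln(4ek^2)+\Phi\le(6+4\ln k)\Phi.\qquad\blacksquare
$$

**Corollary 1.** *Take a connected simple vertex-transitive graph of degree $d$, with rate $\lambda_e/d$ in each direction of each edge and one symbol per message. Then, for all $j$ and all $k\le K$,*

$$
\frac{k\lambda_s}{\lambda_e}\le\Delta_j^{k,*}\le\frac{18\,k\lambda_s}{\lambda_e}.
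$$

**Proof.** The edge connectivity of such a graph equals its degree [15, Sec. 3.3], so $\gamma_j^k=\lambda_e$. The set $\{j\}$ gives $\Phi_j^k\ge k/\lambda_e$. Apply Theorems 1 and 4. $\blacksquare$

## IV. Examples and Conclusion

On the complete graph with gossip rate $\lambda_e$, the formula of [1] for the memoryless scheme equals

$$
\prod_{i=1}^k\Big(1+\frac{(n-1)\lambda_s}{(n-i)\lambda_e}\Big)-1\ \ge\ \Big(1+\frac{\lambda_s}{\lambda_e}\Big)^k-1.
$$

With the same message size, Corollary 1 shows that the optimum is linear in $k$. Dyadic gossip with a handshake attains $O(k\log(2K)\lambda_s/\lambda_e)$ for all $k$ together. The same bounds hold on a ring, where no node can reach precision $k\ge3$ without relaying.

On any network where $j$ has at least $k$ in-neighbors, $T_j^k$ is at most the backward time needed to hear from $k$ of them. The memory scheme of [1] has age $\lambda_s$ times the mean of that time. By Theorem 2, one-symbol messages with a handshake therefore come within $O(\log 2K)$ of that scheme at every such node.

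The logarithm in Theorem 4 is needed. At the center of a star with $k$ leaves and unit rates, $\Phi_j^k=1$ while $\mathbb E[T_j^k]=\sum_{i\le k}1/i$.

**Conclusion.** For linear threshold codes over large enough fields, with uncharged headers, the worst-case cost of keeping all receivers fresh together is $\Theta(\log 2K)$. A local rule attains this cost without knowing the network, and forwarding unmodified keys cannot. With a handshake, no single edge carries enough symbols to determine an update, but we make no stronger secrecy claim. We leave open whether a protocol that knows nothing about the network can attain $O(\log 2K)$ without a handshake.
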